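# A Short Proof of the R-Split Limit Theorem in a High Dimensional Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article gives a short, self-contained treatment of the main theorem of Wang, He and Xu (2020) on the repeated data splitting (R-Split) estimator of a treatment effect. The theorem asserts a linear representation and a normal limit. We obtain the representation, under the original assumptions, from one exact identity and one application of Hölder's inequality. The normal limit is false as printed, and we give a counterexample. We prove it when the errors are Gaussian, and also when no single observation carries a non-negligible weight. The latter condition is automatic if the non-singularity assumed in the original theorem is uniform, and it is necessary for errors with a constant, nonzero excess kurtosis. The lower bound on the variance needed for standardization is proved rather than assumed.

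*Keywords:* Data splitting; Lindeberg condition; Post selection inference.

## 1 Introduction

With many covariates, the same data are often used both to choose a model and to estimate a treatment effect within it. Splitting the sample removes the resulting over-fitting bias, and averaging over splits recovers efficiency. Our subject is the limiting distribution of that average.

Consider $n$ independent and identically distributed observations from the model

$$Y_i=\alpha D_i+g(W_i)+\varepsilon_i,\qquad \mathbb E(\varepsilon_i\mid D_i,W_i)=0, \tag{1.1}$$

with outcome $Y_i$, treatment $D_i$ and potential confounders $W_i$. The covariate vector $X_i\in\mathbb R^p$ is a known function of $W_i$. Both $p\ge2$ and the distribution of the data may change with $n$. R-Split selects covariates on one part of the sample, estimates $\alpha$ by least squares on the other, and averages over all splits. Theorem 1 of Wang, He and Xu (2020), hereafter WHX, states that under five assumptions this estimator is asymptotically linear and asymptotically normal.

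Several later papers build on that theorem or prove related ones. Guo et al. (2021) apply it to subgroup analysis, and Guo et al. (2022) treat logistic regression. Fei and Li (2021) and Vazquez and Nan (2023) study generalized linear models with eigenvalues bounded away from zero, the latter by adapting the assumptions of WHX. Fava (2025) gives a general central limit theorem for multiple splits when the fitted model converges. He and Yan (2026) find non-normal limits in the different setting of cross-fitted heterogeneity tests.

We first give the proof. It requires no concentration or perturbation bounds for sample covariance matrices and no leave-one-out calculation. Its ingredients are classical. The $\ell_1$–$\ell_\infty$ bound on the remainder is familiar from Zhang and Zhang (2014) and van de Geer et al. (2014). The variance bound adapts the covariance argument behind the Gauss–Markov and Cramér–Rao inequalities. The condition on the weights goes back to Eicker (1963) and Huber (1973). The assumptions of WHX are evidently designed for an expansion like ours, and we claim no priority for that idea. Their proof appears in a supplement that was not available to us, so we cannot offer a line-by-line comparison.

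We then show that the five assumptions alone do not imply the normal limit. The qualification in our version of the theorem is therefore a necessary correction.

Section 2 derives the identity on which the proof rests. Section 3 states the assumptions and the theorem. Section 4 examines the condition on the weights and presents the counterexample, and Section 5 concludes. All proofs are given in full in the Supplementary Materials that follow.

## 2 Bias after averaging over splits

### 2.1 Notations

Write $Z_i=(D_i,X_i^{\mathrm T})^{\mathrm T}$ and $\widehat\Sigma=n^{-1}\sum_iZ_iZ_i^{\mathrm T}$. A split is a vector $V$ drawn uniformly from the vectors in $\{0,1\}^n$ with $n_2$ ones, independently of all other variables. Put $r=n_2/n$, $T_1=\{i:V_i=0\}$ and $T_2=\{i:V_i=1\}$. The symbols $\mathbb E^*$ and $\mathbb P^*$ refer to averaging over $V$ alone, and $\mathbb E(U;A)$ means $\mathbb E(U1_A)$.

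For $M\subseteq\{1,\dots,p\}$, let $Z_{i,M}=(D_i,X_{i,M}^{\mathrm T})^{\mathrm T}$ and $\widehat\Sigma_{V,M}=n^{-1}\sum_iV_iZ_{i,M}Z_{i,M}^{\mathrm T}$. The model $\widehat M$ is selected from the observations in $T_1$. Let $a\in\mathbb R^{p+1}$ be the first column of $\widehat\Sigma_{V,\widehat M}^{-1}$, padded with zeros at the unselected covariates, and let $a_1>0$ be its first entry. In the notation of WHX, $a^{\mathrm T}=e_1^{\mathrm T}\widehat\Sigma_{V,\widehat M}^{-1}\widetilde{\boldsymbol I}_{\widehat M}$. The least squares estimator from one split and the R-Split estimator are

$$\widehat\alpha_V=\frac1n\sum_iV_i(a^{\mathrm T}Z_i)Y_i,\qquad \widetilde\alpha=\mathbb E^*\widehat\alpha_V.$$

Finally, set

$$\xi=\frac1{\sqrt n}\sum_iZ_i\varepsilon_i,\qquad \xi_V=\frac1{\sqrt n}\sum_iV_iZ_i\varepsilon_i,$$

$$b=\frac1{\sqrt n}\sum_iV_i(a^{\mathrm T}Z_i)g(W_i),\qquad \widehat h_{i,n}=\mathbb E^*\{(V_i-r)a\}^{\mathrm T}Z_i\varepsilon_i.$$

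The last two quantities are those of WHX in a shorter form. The number $b/\sqrt n$ is the coefficient of $D$ when $g(W)$ is regressed on $(D,X_{\widehat M})$ in $T_2$, which their Assumption 5 writes by the partial regression formula. They define $\widehat h_{i,n}$ through $\mathbb E^*(V_ia)-\mathbb E^*(V_i\breve a)$, where $\breve a$ comes from an independent split that is also averaged out. By independence, the second expectation equals $r\mathbb E^*a$.

### 2.2 An exact decomposition

The definition of $a$ gives

$$\frac1n\sum_iV_i(a^{\mathrm T}Z_i)D_i=1,\qquad \frac1n\sum_iV_i(a^{\mathrm T}Z_i)^2=a_1. \tag{2.1}$$

By (1.1) and the first of these equations, $\sqrt n(\widehat\alpha_V-\alpha)=a^{\mathrm T}\xi_V+b$. Substitute $\xi_V=r\xi+(\xi_V-r\xi)$ and average over $V$. For any vector $\eta_n$, this gives

$$\sqrt n(\widetilde\alpha-\alpha)=\eta_n^{\mathrm T}\xi+\underbrace{(r\mathbb E^*a-\eta_n)^{\mathrm T}\xi}_{\text{approximation}}+\underbrace{\frac1{\sqrt n}\sum_i\widehat h_{i,n}}_{\text{covariance over splits}}+\underbrace{\mathbb E^*b}_{\text{under-fitting}}. \tag{2.2}$$

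## 3 Theoretical investigation of R-Split

The following are the assumptions of WHX in the present notation.

**Assumption 1.** (a) The observations form a random sample with $\mathbb EZ_i=0$ and $\|Z_i\|_\infty\le C$. (b) The errors are sub-Gaussian, with conditional mean zero and conditional variance $\sigma_\varepsilon^2>0$. The constants do not depend on $n$.

**Assumption 2.** The ratio $r\in(0,1)$ is constant, and $|\widehat M|\le s=o(n)$ for every split.

**Assumption 3.** Every $\widehat\Sigma_{V,M}$ with $|M|\le s$ is non-singular, and $n^{-1/2}\sum_i\widehat h_{i,n}=o_P(1)$.

**Assumption 4.** Some random vector $\eta_n$, independent of $\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)$, satisfies $\|\eta_n\|_\infty=O_P(1)$ and $\|r\mathbb E^*a-\eta_n\|_1=o_P(1/\sqrt{\log p})$.

**Assumption 5.** The under-fitting bias satisfies $\mathbb E^*b=o_P(1)$.

We read Assumption 1(b) and the independence in Assumption 4 conditionally on the design $\{(D_i,W_i)\}_{i=1}^n$. Let $\mathcal G$ be the $\sigma$-field generated by the design and $\eta_n$. Given $\mathcal G$, the errors are then independent, centered and uniformly sub-Gaussian, with variance $\sigma_\varepsilon^2$. Marginal independence would not separate $\eta_n$ from $\xi$: for random-sign errors independent of symmetric $Z_i$, the vector $\xi$ is itself independent of $\varepsilon$. Part (a) below does not use the conditional reading, and the counterexample in Section 4 satisfies both readings.

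Define

$$\widetilde\sigma_n=\sigma_\varepsilon(\eta_n^{\mathrm T}\widehat\Sigma\eta_n)^{1/2},\qquad w_i=\frac{\eta_n^{\mathrm T}Z_i}{\{\sum_j(\eta_n^{\mathrm T}Z_j)^2\}^{1/2}},$$

with $w_i=n^{-1/2}$ if the denominator vanishes.

**Theorem 1** (Representation and normal limit for R-Split)**.** *Suppose that Assumptions 1–5 hold.*

*(a) The estimator satisfies*

$$\sqrt n(\widetilde\alpha-\alpha)=\eta_n^{\mathrm T}\frac1{\sqrt n}\sum_{i=1}^n\varepsilon_iZ_i+o_P(1). \tag{3.1}$$

*(b) For every $\rho<\sigma_\varepsilon/C$, we have $\mathbb P(\widetilde\sigma_n>\rho)\to1$.*

*(c) If the errors are Gaussian given the design, or if*

$$\max_i|w_i|=o_P(1), \tag{3.2}$$

*then*

$$\widetilde\sigma_n^{-1}\sqrt n(\widetilde\alpha-\alpha)\rightsquigarrow N(0,1). \tag{3.3}$$

Statements (3.1) and (3.3) are the two conclusions of WHX. For part (a), only the approximation term in (2.2) needs a bound. The same identity shows that, given the other assumptions, the condition on $\widehat h_{i,n}$ in Assumption 3 is also necessary for (3.1).

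Part (b) allows us to divide the remainder in (3.1) by $\widetilde\sigma_n$. It holds because, whichever model is selected, $a^{\mathrm T}\xi_V$ has conditional covariance exactly $\sigma_\varepsilon^2$ with $n^{-1/2}\sum_iD_i\varepsilon_i$. The three parts are proved in Sections S.1–S.3.

## 4 A revisit to the normal limit

### 4.1 The condition on the weights

Let $\kappa_n=\min_V\lambda_{\min}(\widehat\Sigma_{V,\widehat M})$, which is positive by Assumption 3.

**Proposition 1** (Sufficiency and necessity)**.** *Suppose that Assumptions 1–5 hold.*

*(i) If $(s+1)/(n\kappa_n)=o_P(1)$, then (3.2) and (3.3) hold. In particular, they hold if $1/\kappa_n=O_P(1)$.*

*(ii) If $\mathbb E(\varepsilon_i^4\mid D_i,W_i)=\mu\sigma_\varepsilon^4$ for a constant $\mu\neq3$, then (3.3) holds if and only if (3.2) does.*

Thus, if "non-singular" in Assumption 3 is taken to mean that the eigenvalues stay away from zero, both conclusions of WHX hold over their whole range $s=o(n)$. The proof is in Section S.4.

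### 4.2 A counterexample

With ordinary non-singularity, (3.2) can fail. One influential observation is not enough to show this. Moving it into $T_2$ changes $a$, which typically violates Assumption 3. The selection rule below cancels that change on average.

**Example 1** (Rare influential observations)**.** Put $t_0=1$ and define $t_1,t_2,\dots$ by

$$\sum_{j=0}^k\binom kj(2j-k)\frac{t_{k-j}}{1+2jt_{k-j}^2}=0,\qquad k\ge1. \tag{4.1}$$

The term with $j=0$ is $-kt_k$, so this determines $t_k$ recursively. In particular, $t_1=1/3$.

Let $n\ge8$ be even, $r=1/2$ and $g=0$. Take mutually independent variables $D_i,\varepsilon_i,U_i,R_i$, where $D_i$ and $\varepsilon_i$ are uniform on $\{-1,1\}$, $U_i$ is uniform on $[-\sqrt3,\sqrt3]$, and $R_i$ is Bernoulli$(1/n)$. Let $W_i=X_i$ have the $p=(n+1)^2$ coordinates

$$X_{i,(m,\ell)}=\frac{D_i(1+U_i+\sqrt n\,t_mR_i)}{\sqrt n\,(1+|t_m|)},\qquad 0\le m,\ell\le n.$$

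Since $t_0\ne t_1$, the value of $R_i$ can be read from $X_i$. From $T_1$, select the single covariate with

$$m=\sum_{i\in T_1}R_i,\qquad \ell=\#\{i\in T_1:D_i=1\}.$$

**Proposition 2** (Failure of the normal limit)**.** *Example 1 satisfies Assumptions 1–5 with $s=1$ and $\eta_n=r\mathbb E^*a$, but (3.3) fails.*

The proof is in Section S.5. No other choice of $\eta_n$ restores (3.3). Indeed, two vectors satisfying Assumption 4 differ by $o_P(1)$ in $\ell_1$, so their values of $\widetilde\sigma_n$ differ by $o_P(1)$.

## 5 Concluding remarks

The linear representation of R-Split follows from identity (2.2) and Hölder's inequality. Passing to the normal limit involves two further points. The variance must not vanish, and the original assumptions already guarantee this. For non-Gaussian errors, the weights must in general be negligible, and the original assumptions do not guarantee this. Example 1 has an artificial selection rule and an ill-conditioned design, so it concerns the statement of the theorem rather than the use of R-Split on well-conditioned designs.

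## Supplementary Materials

Sections S.1–S.3 prove Theorem 1, and Sections S.4 and S.5 prove Propositions 1 and 2. We write $\sigma=\sigma_\varepsilon$ and let $c$ denote positive constants that do not depend on $n$.

Besides basic probability, we use Hoeffding's inequality (Vershynin, 2018, Theorem 2.6.2). It states that independent centered variables $H_i$ with sub-Gaussian norms $\|H_i\|_{\psi_2}$ satisfy

$$\mathbb P\Big(\Big|\sum_iH_i\Big|\ge x\Big)\le2\exp\Big(-cx^2\Big/\sum_i\|H_i\|_{\psi_2}^2\Big),\qquad x\ge0. \tag{S.1}$$

### S.1 Proof of Theorem 1(a)

For each $j$, the variables $Z_{ij}\varepsilon_i$ are independent, centered and bounded in absolute value by $C|\varepsilon_i|$. Hence (S.1) gives $\mathbb P(|\xi_j|\ge x)\le2e^{-cx^2}$, and a union bound gives $\|\xi\|_\infty=O_P(\sqrt{\log p})$. By Assumption 4,

$$|(r\mathbb E^*a-\eta_n)^{\mathrm T}\xi|\le\|r\mathbb E^*a-\eta_n\|_1\,\|\xi\|_\infty=o_P(1).$$

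The last two terms of (2.2) are $o_P(1)$ by Assumptions 3 and 5. ∎

### S.2 Proof of Theorem 1(b)

Put $S=a^{\mathrm T}\xi_V$, $L=\eta_n^{\mathrm T}\xi$ and $G=\xi_1=n^{-1/2}\sum_iD_i\varepsilon_i$. Section S.1 shows that $\mathbb E^*S=L+o_P(1)$ and $\mathbb EG^4=O(1)$. Also,

$$\mathbb E(L^2\mid\mathcal G)=\widetilde\sigma_n^2,\qquad \mathbb E(G^2\mid\mathcal G)\le C^2\sigma^2.$$

Let $\mathcal F$ be generated by $\mathcal G$, $V$ and the errors in $T_1$. The vector $a$ is $\mathcal F$-measurable, and given $\mathcal F$ the errors in $T_2$ are independent with mean zero and variance $\sigma^2$. By (2.1),

$$\mathbb E(SG\mid\mathcal F)=\sigma^2,\qquad \mathbb E(S^2\mid\mathcal F)=\sigma^2a_1. \tag{S.2}$$

Since $a_1$ need not be integrable, we truncate. Fix $\rho,\delta,K,\tau>0$ with $\rho+\delta<\sigma/C$. Put $K'=(K+1)/r$ and

$$A=\{\widetilde\sigma_n\le\rho,\ \|\eta_n\|_\infty\le K\},$$

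$$A_1=A\cap\{a_1\le\tau\},\qquad A_2=A\cap\{\mathbb E^*a_1\le K',\ |\mathbb E^*S-L|\le\delta\}.$$

Here $A\in\mathcal G$, $A_1\in\mathcal F$, and neither $A_2$ nor $G$ depends on $V$. Assumption 4 and $\mathbb E^*S=L+o_P(1)$ give $\mathbb P(A\setminus A_2)\to0$. Markov's inequality for $\mathbb P^*$ on $A_2$ then gives

$$\pi_n:=\mathbb P(A\setminus A_1)\le K'/\tau+o(1).$$

By (S.2) and Hölder's inequality,

$$\mathbb E(|SG|;A_1\setminus A_2)\le\sigma\sqrt\tau\,\{\mathbb EG^4\cdot\mathbb P(A\setminus A_2)\}^{1/4}=o(1),$$

$$\mathbb E(|SG|;A_2\setminus A_1)\le\{\mathbb E(a_1G^2;A_2)\,\mathbb E(S^2/a_1;A\setminus A_1)\}^{1/2}\le C\sigma^2\sqrt{K'\pi_n}.$$

The sum of these bounds controls the difference between

$$\mathbb E(SG;A_1)=\sigma^2\{\mathbb P(A)-\pi_n\}$$

and

$$\mathbb E(SG;A_2)=\mathbb E(G\,\mathbb E^*S;A_2)\le\mathbb E\{|G|(|L|+\delta);A\}\le C\sigma(\rho+\delta)\mathbb P(A),$$

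where the last step is the Cauchy–Schwarz inequality given $\mathcal G$. Therefore

$$\{\sigma^2-C\sigma(\rho+\delta)\}\limsup_n\mathbb P(A)\le\sigma^2K'(\tau^{-1}+C\tau^{-1/2}).$$

The factor in braces is positive, so letting $\tau\to\infty$ gives $\mathbb P(A)\to0$. Since $K$ is arbitrary and $\|\eta_n\|_\infty=O_P(1)$, it follows that $\mathbb P(\widetilde\sigma_n\le\rho)\to0$. ∎

### S.3 Proof of Theorem 1(c)

Put $Q=\sum_iw_i\varepsilon_i/\sigma$, so that $\eta_n^{\mathrm T}\xi=\widetilde\sigma_nQ$. Parts (a) and (b) give

$$\widetilde\sigma_n^{-1}\sqrt n(\widetilde\alpha-\alpha)=Q+o_P(1). \tag{S.3}$$

The weights are $\mathcal G$-measurable and $\sum_iw_i^2=1$. For Gaussian errors, $Q$ is therefore exactly standard normal.

In general, given $\mathcal G$, each $\varepsilon_j/\sigma$ has the first two moments of $N(0,1)$ and a bounded third absolute moment. Comparing characteristic functions factor by factor and using Taylor's formula, we get for each real $u$

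$$\big|\mathbb E(e^{\mathrm iuQ}\mid\mathcal G)-e^{-u^2/2}\big|\le\sum_j\big|\mathbb E(e^{\mathrm iuw_j\varepsilon_j/\sigma}\mid\mathcal G)-e^{-u^2w_j^2/2}\big|\le c|u|^3\max_j|w_j|.$$

Under (3.2), the expectation of the right side tends to zero because $|w_j|\le1$. Thus $Q\rightsquigarrow N(0,1)$, and (S.3) gives (3.3). ∎

### S.4 Proof of Proposition 1

(i) The vector $a$ has at most $s+1$ nonzero entries, and (2.1) gives $\kappa_n\|a\|_2^2\le a_1$. Hence $\|a\|_1^2\le(s+1)a_1/\kappa_n$. Assumption 4 gives $\mathbb E^*a_1=O_P(1)$ and, with Jensen's inequality,

$$\max_i|\eta_n^{\mathrm T}Z_i|\le C\|\eta_n\|_1\le C\{(s+1)\mathbb E^*a_1/\kappa_n\}^{1/2}+o_P(1)=o_P(\sqrt n).$$

The denominator of $w_i$ is $\sqrt n\,\widetilde\sigma_n/\sigma$. Theorem 1(b) now gives (3.2), and Theorem 1(c) gives (3.3).

(ii) Only necessity remains. If (3.3) holds, then $Q\rightsquigarrow N(0,1)$ by (S.3). Applying (S.1) given $\mathcal G$ shows that $Q^4$ is uniformly integrable, so $\mathbb EQ^4\to3$. Direct expansion gives

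$$\mathbb EQ^4=3+(\mu-3)\,\mathbb E\sum_iw_i^4.$$

Hence $\mathbb E\sum_iw_i^4\to0$, which implies (3.2). ∎

### S.5 Proof of Proposition 2

Assumptions 1, 2 and 5 are immediate, with $C=\sigma=s=1$. The count $\sum_iR_i$ converges in distribution to Poisson$(1)$. It therefore suffices to verify the remaining $O_P$ and $o_P$ statements conditionally on $(R_1,\dots,R_n)$, for each fixed value $k$ of this count. Put $J=\sum_iV_iR_i$ and $t=t_{k-J}$, and note that $J\rightsquigarrow\mathrm{Binomial}(k,1/2)$.

*Step 1: the least squares weights.* Let $x_i=1+U_i+\sqrt n\,tR_i$, and set

$$\bar x=\frac2n\sum_iV_ix_i,\qquad v=\frac2n\sum_iV_i(x_i-\bar x)^2,\qquad\theta=\frac{\bar x}v,\qquad\lambda=\frac1{\sqrt n(1+|t|)}.$$

Then

$$\widehat\Sigma_{V,\widehat M}=\frac12\begin{pmatrix}1&\lambda\bar x\\ \lambda\bar x&\lambda^2(v+\bar x^2)\end{pmatrix}.$$

The $U_i$ are continuous, so $v>0$ almost surely. The same holds for every other single covariate, and the empty model gives the matrix $1/2$. This verifies the non-singularity in Assumption 3.

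The entries of $a$ at the treatment and at the selected covariate are $2(1+\theta\bar x)$ and $-2\theta/\lambda$. Thus $n^{-1/2}a^{\mathrm T}Z_i=2\psi^{\mathrm T}q_i$, where

$$\psi=\big(1+\theta(\bar x-1),\,-\theta,\,-\theta t\big)^{\mathrm T},\qquad q_i=D_i\big(n^{-1/2},\,n^{-1/2}U_i,\,R_i\big)^{\mathrm T}.$$

An interval of length one contains $1+U_i$ with probability at most $1/(2\sqrt3)<1/3$, and at most $k$ of the $x_i$ differ from $1+U_i$. By the Glivenko–Cantelli theorem, with probability tending to one no such interval contains more than $n/3$ of the $x_i$, for any split. On that event, at least $n/6$ indices in $T_2$ have $|x_i-\bar x|\ge1/2$, so $v\ge1/12$. Since $\bar x$ and $t$ are bounded for fixed $k$, both $\theta$ and $\psi$ are then bounded uniformly in $V$.

For the random split $V$, the law of large numbers gives $\bar x=1+o_P(1)$ and $v=1+2Jt^2+o_P(1)$. Bounded convergence on the event above yields

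$$\mathbb E^*\|\psi-\psi^0\|_2^2=o_P(1),\qquad\psi^0=\Big(1,\ \frac{-1}{1+2Jt_{k-J}^2},\ \frac{-t_{k-J}}{1+2Jt_{k-J}^2}\Big)^{\mathrm T}. \tag{S.4}$$

*Step 2: Assumption 4.* The vector $\eta_n=\mathbb E^*a/2$ is a function of the design, which is independent of the errors. It remains to bound $\|\eta_n\|_\infty$.

Let $n_+=\#\{i:D_i=1\}$, so that $n_+/n\to1/2$ in probability. Since $\max_l\binom Nl\asymp2^N/\sqrt N$,

$$\max_l\mathbb P^*(\ell=l)=\max_l\binom{n_+}{l}\binom{n-n_+}{n/2-l}\Big/\binom n{n/2}=O_P(n^{-1/2}).$$

This bounds the fraction of splits in which any given covariate is selected. When a covariate is selected, its entry in $a$ is $O_P(\sqrt n)$, uniformly over splits, by Step 1. The first entry of $a$ is uniformly $O_P(1)$. Hence $\|\eta_n\|_\infty=O_P(1)$.

*Step 3: Assumption 3.* Put $\zeta=\sum_i(V_i-\tfrac12)q_i\varepsilon_i$, so that $\mathbb E\|\zeta\|_2^2=(2+k)/4$. By (S.4) and the Cauchy–Schwarz inequality,

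$$\frac1{\sqrt n}\sum_i\widehat h_{i,n}=2\,\mathbb E^*(\psi^{\mathrm T}\zeta)=2\sum_i\gamma_i^{\mathrm T}q_i\varepsilon_i+o_P(1),\qquad\gamma_i=\mathbb E^*\{(V_i-\tfrac12)\psi^0\}.$$

If $k=0$, every $\gamma_i$ vanishes. Otherwise let $d=\mathbb E^*\{(J-k/2)\psi^0\}$. By symmetry and $\sum_i\gamma_i=0$, we have $\gamma_i=d/k$ when $R_i=1$ and $\gamma_i=-d/(n-k)$ when $R_i=0$.

The vector $d$ is bounded, and its third coordinate tends to zero by (4.1) and the binomial limit of $J$. Thus $\gamma_i^{\mathrm T}q_i$ is $o(1)$ at the $k$ indices with $R_i=1$, and is uniformly $O(n^{-3/2})$ at the others. The conditional variance $\sum_i(\gamma_i^{\mathrm T}q_i)^2$ therefore tends to zero, which proves Assumption 3.

*Step 4: failure of normality.* The event $k=1$ has probability tending to $e^{-1}$. Conditionally on it, $\sum_iq_iq_i^{\mathrm T}\to I_3$ in probability, and (S.4) gives

$$\mathbb E^*\psi\to\tfrac12\big(1,-1,-\tfrac13\big)^{\mathrm T}+\tfrac12\big(1,-\tfrac13,-\tfrac13\big)^{\mathrm T}=\big(1,-\tfrac23,-\tfrac13\big)^{\mathrm T}$$

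in probability. Since $n^{-1/2}\eta_n^{\mathrm T}Z_i=(\mathbb E^*\psi)^{\mathrm T}q_i$, the observation with $R_i=1$ satisfies

$$w_i^2\to\frac{1/9}{1+4/9+1/9}=\frac1{14}$$

in probability. Hence (3.2) fails. The errors have $\mu=1$, so (3.3) fails by Proposition 1(ii). ∎
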